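# A RANDOMIZED FEASIBLE PREDICTOR-CORRECTOR ALGORITHM FOR LINEAR PROGRAMMING WITH $O(\log(n/\varepsilon))$ ITERATIONS OF $\tilde O(\sqrt m)$ SOLVES EACH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a predictor-corrector algorithm with multiple correctors for linear programs with $n$ variables and $m$ equality constraints. It starts from any strictly feasible point of a fixed negative infinity neighborhood of the central path. In exact arithmetic and with high probability, it reduces the duality gap by a factor $\varepsilon$ in $O(\log\frac{n}{m\varepsilon})$ iterations. An iteration factorizes one matrix and uses it in $\tilde O(\sqrt m)$ solves, with $\tilde O(mn)$ further operations per solve. The Mehrotra type algorithm of Asadi and Mansouri [4] has the bound $O(n\log\frac1\varepsilon)$ for both factorizations and solves. Our algorithm attains at once the logarithmic iteration count of Jiang, Kyng and Zöcklein and, up to logarithmic factors, the number of solves of Lee and Sidford. For fixed $a>0$, a variant with $\tilde O(n^a\sqrt m)$ solves per iteration and more auxiliary arithmetic needs only $O(1+\log\frac1\varepsilon/\log n)$ iterations.

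*2020 Mathematics Subject Classification.* 90C05, 90C51.

*Key words and phrases.* Linear programming, interior-point algorithm, multiple correctors, wide neighborhood, leverage scores, iteration complexity.

## 1. Introduction

Since the work of Karmarkar [14], an iteration of an interior-point method (IPM) for linear programming (LP) has been built around the factorization of a matrix $ADA^T$ with $D$ diagonal. Solving a system with known factors is usually much cheaper than computing them. Mehrotra [17] therefore used each factorization twice, for a predictor and for a corrector. Gondzio [10] added further correctors. Jarre and Wechs [11] and Mehrotra and Li [18] combined several correctors by means of a small auxiliary problem.

For safeguarded Mehrotra type algorithms in the negative infinity neighborhood, Salahi et al. [21] and Asadi and Mansouri [4, Theorem 3.8] obtained $O(n\log\frac1\varepsilon)$ iterations. Ai and Zhang [3] reached $O(\sqrt n\log\frac1\varepsilon)$ in a wide neighborhood, and this bound is also known for a Mehrotra type method [19]. Two later results go further in different directions. Lee and Sidford [15], see also [7], solve $\tilde O(\sqrt m\log\frac1\varepsilon)$ linear systems, but their matrix changes at every step. Jiang, Kyng and Zöcklein [12] need only $O(\log\frac n\varepsilon)$ iterations, but each iteration forms a full projection matrix, which takes $m$ solves with the factors.

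We show that the two advantages can be had together. From a strictly feasible point of the neighborhood, our randomized algorithm needs, with high probability,

$$O\Big(\log\frac{n}{m\varepsilon}\Big)\ \text{factorizations, each used in }\tilde O(\sqrt m)\text{ solves.}$$

Up to logarithmic factors, this saves a factor $\sqrt m$ in factorizations against [15] and a factor $\sqrt m$ in solves against [12]. More solves per iteration bring the number of factorizations below that of [12] as well.

We keep Mehrotra's organization of an iteration, but both the scaling and the correctors differ from those of [4]. Arithmetic is exact, and a start-up phase works with a shifted cost vector. The auxiliary problems cost $\tilde O(mn)$ operations per solve, about as much as a solve with a dense matrix $A$. Our claims concern the numbers of factorizations and solves, and we do not claim a better running time than [7, 12].

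Several ingredients come from earlier work. Weighting by leverage scores and starting from a modified cost follow [15]. Our scaling condition is a one-sided form of the equation for $\ell_1$ Lewis weights, and we initialize it by the iteration of Cohen and Peng [9]. We restore it by a doubling argument in the spirit of Clarkson [8], and estimate leverage scores as Spielman and Srivastava do [22]. The correctors form a proximal multiplier method [20] on a growing subspace. Learning a matrix through a growing low-rank model is also central to recent work on matrix games [13]. Lemma 3.2 is modeled on pathwise martingale inequalities [1, 6], and Lemma 3.4 adapts the discrepancy argument of Levy, Ramadas and Rothvoss [16]. Like [12], we exploit the classical $\ell_1$ bound that comes from the orthogonality of primal and dual directions.

Products, quotients, roots, maxima and inequalities of vectors are componentwise. The vector of ones is $e$, and $z^+=\max\{z,0\}$. Logarithms without a base are natural. Implied constants may depend on the neighborhood parameter $\gamma$. The symbol $\tilde O$ hides powers of $\log n$, $\log\log\frac1\varepsilon$ and $\log\frac1p$, where $p$ is the failure probability.

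Section 2 describes the algorithm and Section 3 proves the complexity bound. Section 4 compares it with earlier bounds, and Section 5 closes the paper.

## 2. The algorithm and its preliminaries

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Tu: A^Tu+v=c,\ v\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and columns $a_1,\dots,a_n$, and $n\ge2$. Let $F^0$ be the set of feasible triples $(x,u,v)$ with $x,v>0$. The gap $x^Tv=c^Tx-b^Tu$ is affine on $F^0$. Any two points of $F^0$ satisfy $(x-\hat x)^T(v-\hat v)=0$, that is,

$$\hat x^Tv+x^T\hat v=x^Tv+\hat x^T\hat v. \tag{1}$$

For fixed $\gamma\in(0,1)$, the negative infinity neighborhood is

$$\mathcal N_\infty^-(\gamma)=\{(x,u,v)\in F^0:\ xv\ge\gamma\,(x^Tv/n)\,e\}.$$

We are given $(x^0,u^0,v^0)\in\mathcal N_\infty^-(\gamma)$ and put $G_0=(x^0)^Tv^0$. As in the proof of [4, Theorem 3.8], a feasible point is *$\varepsilon$-optimal* if its gap is at most $\varepsilon G_0$.

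For a vector $d>0$, define

$$H(d)=A\,\mathrm{diag}(d)A^T,\qquad \rho_i(d)=a_i^TH(d)^{-1}a_i,\qquad \sigma(d)=d\,\rho(d).$$

The leverage scores $\sigma_i(d)$ form the diagonal of an orthogonal projection of rank $m$. Hence $0\le\sigma(d)\le e$ and $e^T\sigma(d)=m$. They do not change when $d$ is multiplied by a positive scalar. For a scalar $t>0$,

$$d'\ge td\quad\Longrightarrow\quad\rho(d')\le\rho(d)/t. \tag{2}$$

A *valid estimate* of $\sigma(d)$ is a positive vector $\tilde\sigma\ge\sigma(d)$ with $e^T\tilde\sigma\le24m$. A *solve* is one application of the inverse of an already factorized matrix $H(d)$, together with $O(1)$ products with $A$ and $A^T$.

Let $q\ge2$ be the factor by which an iteration is to reduce the bound on the gap. The main case is $q=2$. We set

$$\eta=\frac{1-\gamma}{13q},\qquad R=\frac{q^2n}{\gamma},\qquad N=\Big\lceil\log_2\frac R{\eta m}\Big\rceil,\qquad B=\frac{192\,q^3mN^2}{\eta^5},$$

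$$\Lambda=2\log\frac{26R}\eta,\qquad K=\Big\lceil5\Lambda\sqrt{B/\eta^3}\Big\rceil,\qquad \beta=\frac{\eta K}\Lambda,\qquad \theta=\frac{\eta^2}{6(B+R)}.$$

We also write $\ell=\log(2n/m)$. Note that $\eta<1/26$ and $N\ge\ell$.

Besides $(x,u,v)$, the algorithm keeps a vector $s$ that replaces $v$ in the scaling. For $G>0$ and $\chi\ge1$, let $\mathcal A(G,\chi)$ be the set of all $(x,u,v,s)$ with $(x,u,v)\in F^0$ and

$$0<s\le v,\qquad x^Tv\le G,\qquad xv\ge\frac{\chi G}R\,e,\qquad \frac{\chi G}B\,\rho(x/s)\le s^2. \tag{3}$$

We have $\mathcal A(G,q^2)\subseteq\mathcal A(G,1)$, and the triples in $\mathcal A(G,q^2)$ lie in $\mathcal N_\infty^-(\gamma)$.

Let $(x,u,v,s)\in\mathcal A(G,1)$. All search directions of one iteration solve

$$A\Delta x=0,\qquad A^T\Delta u+\Delta v=0,\qquad s\,\Delta x+x\,\Delta v=xs\,g \tag{4}$$

for various $g\in\mathbb R^n$. Put $\nu=G/B$ and $\omega=xs/\nu$, so that $e^T\omega\le B$. We use the inner product $\langle f,g\rangle=\sum_i\omega_if_ig_i$ and its norm $\|\cdot\|_\omega$. In this inner product, the orthogonal projection onto $L=\{(A^Ty)/s:y\in\mathbb R^m\}$ is

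$$Pg=\big(A^TH(x/s)^{-1}A(xg)\big)/s.$$

System (4) gives $\Delta v=s\,Pg$ and $\Delta x=x(g-Pg)$. Thus a product with $P$ costs one solve.

The first procedure aims at a target $\tau$ for the products $xv$. It builds subspaces $L_k\subseteq L$, and $P_k$ denotes the orthogonal projection onto $L_k$ in the same inner product.

**Procedure Correct$(\tau)$.**

**Require:** $(x,u,v,s)\in\mathcal A(G,1)$ and $\tau>0$ with $e^T\tau\le G$.

Set $\xi^0=M^0=w_+=w_-=e$, $L_1=\{0\}$ and $\mathcal K=\emptyset$. For $k=1,\dots,K$ do the following.

(a) For $\delta\in L_k$, let $\xi(\delta)$ be the positive solution $\xi$ of

$$\frac{\tau}{x\xi}=v+s\delta+v\left(\beta\,\frac{\xi-\xi^{k-1}}{\max\{M^{k-1},\xi\}}+\theta\xi\right). \tag{5}$$

Find $\delta^k\in L_k$ such that $\xi^k:=\xi(\delta^k)$ and $\pi^k:=P_k(\xi^k-e)$ satisfy $\|\pi^k-\theta\delta^k\|_\omega\le\theta$. Set $M^k=\max\{M^{k-1},\xi^k\}$.

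(b) Compute $r^k=P(\xi^k-e)-\pi^k$.

(c) If $\|r^k\|_\omega\le\beta/2$, add $k$ to $\mathcal K$ and replace $w_\pm$ by $w_\pm(e\pm r^k/\beta)$.

(d) Set $L_{k+1}=L_k+\mathrm{span}\{r^k,\ P((w_+-w_-)/\omega)\}$.

Finally, solve (4) with

$$g=\frac1K\sum_{k\in\mathcal K}(\xi^k-e-r^k-\pi^k)+\frac1K\sum_{k=1}^K\delta^k,$$

and return $(x,u,v)+\alpha(\Delta x,\Delta u,\Delta v)$, where $\alpha=1/(1+2\eta)$.

The second procedure is one iteration. It averages the results for $N$ targets, all approached from the same point.

**Procedure Iterate$(G)$.**

**Require:** $(x,u,v,s)\in\mathcal A(G,1)$.

Factorize $H(x/s)$ and set $X^0=\eta x$. For $j=1,\dots,N$, compute an estimate $\tilde\sigma^j$ of $\sigma(X^{j-1}/s)$ and set

$$\tau^j=(1-9q\eta)\frac G{qn}\,e+\frac{\eta G}{24m}\,\tilde\sigma^j,\qquad(\hat x^j,\hat u^j,\hat v^j)=\mathrm{Correct}(\tau^j),\qquad X^j=X^{j-1}+\frac{1-\eta}N\hat x^j.$$

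Then replace $(x,u,v,s)$ by $(x',u',v',s')$, where

$$(x',u',v')=\eta(x,u,v)+\frac{1-\eta}N\sum_{j=1}^N(\hat x^j,\hat u^j,\hat v^j),\qquad s_i'=\begin{cases}qs_i/\eta&\text{if }v_i'\ge qs_i/\eta,\\ \eta s_i&\text{otherwise.}\end{cases}$$

**Algorithm 1.**

**Require:** $(x^0,u^0,v^0)\in\mathcal N_\infty^-(\gamma)$, $q\ge2$ and $\varepsilon\in(0,\frac12]$.

Set $T_0=\lceil\log_q\frac n{\gamma m}\rceil$ and $T_1=\lceil\log_q\frac1\varepsilon\rceil+1$.

1. Set $z=e$. Repeat $T_0$ times: factorize $H((x^0)^2/z)$, compute an estimate $\tilde\sigma$ of $\sigma((x^0)^2/z)$, and replace $z$ by $\sqrt{z\min\{z,\tilde\sigma\}}$.

2. Set $s=h=qG_0z/(Bx^0)$ and $(x,u,v)=(x^0,u^0,v^0+h)$. Repeat $T_0$ times: run Iterate$(qG_0)$ for the cost $c+h$, and then update simultaneously
$$u\leftarrow\frac{u+(q-1)u^0}q,\quad v\leftarrow\frac{v+((q-1)v^0-h)^+}q,\quad s\leftarrow\frac sq,\quad h\leftarrow\frac{(h-(q-1)v^0)^+}q.$$

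3. For $k=1,\dots,T_1$, run Iterate$(q^{2-k}G_0)$ for the cost $c$.

Two comments may help the reader.

1. In Correct we have $\delta^1=0$, so the first solve depends only on the current point and the target. It is the predictor. The later solves are correctors, whose right-hand sides depend on the earlier solutions.

2. Step (a) has at most $2K$ unknowns and does not access $A$. Lemma 3.9 shows that it is well defined and bounds its cost. The estimates, computed as in Lemma 3.8, are the only random part of the algorithm.

## 3. Analysis of the algorithm

Lemmas 3.1–3.5 concern one call of Correct.

**Lemma 3.1.** *Every $f\in L$ satisfies $\|f\|_\infty\le\|f\|_\omega$. If $f^1,f^2,\ldots\in L$ are orthonormal, then $\sum_k(f_i^k)^2\le1$ for every $i$.*

**Proof.** If $f=(A^Ty)/s$, then $y^TH(x/s)y=\nu\|f\|_\omega^2$. The Cauchy–Schwarz inequality and (3) give

$$f_i^2\le\frac{\rho_i(x/s)\,y^TH(x/s)y}{s_i^2}\le\|f\|_\omega^2.$$

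For the second claim, apply this to $f=\sum_kf_i^kf^k$, for which $f_i=\|f\|_\omega^2=\sum_k(f_i^k)^2$. $\square$

**Lemma 3.2.** *Let $t_0=1$ and $t_1,\dots,t_K>0$. Put $M_k=\max_{0\le j\le k}t_j$, $\Delta_k=t_k-t_{k-1}$ and $S=\sum_{k=1}^K(t_k-1)\Delta_k/M_k$. Then $S\ge0$ and*

$$-1\le\sum_{k=1}^K\frac{\Delta_k}{M_k}\le\log M_K,\qquad M_K\le2+8S,\qquad\Big(\sum_{k=1}^K\Delta_k^2\Big)^{1/2}\le4S+\frac12.$$

**Proof.** Let $\lambda_k=1/M_{k-1}-1/M_k\ge0$. For any numbers $y_k$, summation by parts gives

$$\sum_{k=1}^K\frac{y_k-y_{k-1}}{M_k}=\frac{y_K}{M_K}-y_0+\sum_{k=1}^Ky_{k-1}\lambda_k.$$

The choice $y_k=t_k$ proves the first claim, because

$$0\le t_{k-1}\lambda_k\le1-M_{k-1}/M_k\le\log(M_k/M_{k-1}).$$

For $y_k=(t_k-1)^2$ we have $2(t_k-1)\Delta_k=\Delta_k^2+y_k-y_{k-1}$. Hence

$$2S\ge\sum_{k=1}^KE_k,\qquad E_k:=\frac{\Delta_k^2}{M_k}+(t_{k-1}-1)^2\lambda_k\ge0.$$

If $M_k>M_{k-1}$, then $t_k=M_k$, and the Cauchy–Schwarz inequality yields

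$$(M_k-1)^2=(\Delta_k+t_{k-1}-1)^2\le E_k\Big(M_k+\frac1{\lambda_k}\Big)=\frac{E_kM_k^2}{M_k-M_{k-1}}.$$

Thus $E_k\ge\int_{M_{k-1}}^{M_k}(1-1/t)^2dt$ for every $k$. The integrand is at least $1/4$ for $t\ge2$, so $2S\ge(M_K-2)/4$. Finally,

$$\sum_k\Delta_k^2\le2SM_K\le16S^2+4S\le(4S+\tfrac12)^2.\qquad\square$$

Let $S_i$ be the number $S$ for the sequence $\xi_i^0,\dots,\xi_i^K$, and put $\tilde v^k=\tau/(x\xi^k)$.

**Lemma 3.3.** *We have*

$$\frac1K\sum_{k=1}^K\Big(v^T(x\xi^k)+x^T\tilde v^k+\frac\nu{2\theta}\|\pi^k\|_\omega^2\Big)+\frac\eta\Lambda\sum_{i=1}^nx_iv_iS_i\le e^T\tau+x^Tv+\eta G. \tag{6}$$

*Consequently, for every $i$,*

$$\frac1K\sum_k\|\pi^k\|_\omega\le\eta,\qquad\frac\theta K\sum_k\xi_i^k\le\eta,\qquad\log M_i^K\le\Lambda,\qquad\sum_{j=1}^n\omega_jS_j\le\frac{3B\Lambda}\eta. \tag{7}$$

**Proof.** Subtract $v$ from both sides of (5), multiply by $x(\xi^k-e)$ and add the components. This gives

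$$e^T\tau+x^Tv-v^T(x\xi^k)-x^T\tilde v^k=\nu\langle\xi^k-e,\delta^k\rangle+\sum_ix_iv_i(\xi_i^k-1)\Big(\beta\frac{\xi_i^k-\xi_i^{k-1}}{M_i^k}+\theta\xi_i^k\Big).$$

Since $\delta^k\in L_k$ and $\|\pi^k-\theta\delta^k\|_\omega^2\le\theta^2$,

$$\langle\xi^k-e,\delta^k\rangle=\langle\pi^k,\delta^k\rangle\ge\frac{\|\pi^k\|_\omega^2}{2\theta}-\frac\theta2.$$

Also $(\xi_i^k-1)\xi_i^k\ge-1/4$ and $\nu\theta/2+\theta G/4\le\eta G$. Averaging over $k$ and using $\beta/K=\eta/\Lambda$ proves (6).

Every term on the left of (6) is nonnegative, and the right side is at most $3G$. Since $x_iv_i\ge G/R$, we obtain

$$\frac1K\sum_k\|\pi^k\|_\omega^2\le6\theta B\le\eta^2,\qquad\frac1K\sum_k\xi_i^k\le3R,\qquad S_i\le\frac{3R\Lambda}\eta.$$

The first two bounds in (7) follow. Lemma 3.2 gives $M_i^K\le26R\Lambda/\eta$, so $\log M_i^K\le\Lambda/2+\log\Lambda\le\Lambda$. The last bound follows from (6) and $\omega\le Bxv/G$. $\square$

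The next lemma explains why $K$ need only grow like $\sqrt B$.

**Lemma 3.4.** *We have $|\mathcal K|\ge(1-\eta)K$ and $\big\|\sum_{k\in\mathcal K}r^k\big\|_\infty\le\eta K$.*

**Proof.** The vector $r^k$ lies in $L_{k+1}\subseteq L$ and is orthogonal to $L_k$. Hence the $r^k$ are mutually orthogonal. Put $f^k=r^k/\|r^k\|_\omega$, with $f^k=0$ if $r^k=0$. Since $P(\xi^{k-1}-e)\in L_k$,

$$\|r^k\|_\omega=\langle f^k,\xi^k-e\rangle=\langle f^k,\xi^k-\xi^{k-1}\rangle.$$

Sum over $k$ and apply the Cauchy–Schwarz inequality in each coordinate. By Lemmas 3.1 and 3.2 and by (7),

$$\sum_k\|r^k\|_\omega\le\sum_i\omega_i\Big(\sum_k(\xi_i^k-\xi_i^{k-1})^2\Big)^{1/2}\le\sum_i\omega_i\Big(4S_i+\frac12\Big)\le\frac{25B\Lambda}{2\eta}.$$

So at most $25B\Lambda/(\eta\beta)=25B\Lambda^2/(\eta^2K)\le\eta K$ indices fail the test in step (c).

For $k\in\mathcal K$, put $y^k=r^k/\beta$. Lemma 3.1 gives $\sum_{k\in\mathcal K}(y_i^k)^2\le1/4$. In particular $|y_i^k|\le1/2$, and $w_\pm$ stay positive. The update in step (c) changes $e^T(w_++w_-)$ by

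$$(w_+-w_-)^Ty^k=\big\langle P((w_+-w_-)/\omega),\,y^k\big\rangle,$$

where $w_\pm$ are the values before the update. This is zero, because the first argument lies in $L_k$. Thus $e^T(w_++w_-)=2n$ throughout. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the final vectors $w_\pm$ satisfy

$$\pm\sum_{k\in\mathcal K}y_i^k\le\log(w_\pm)_i+\frac14\le\log(2n)+\frac14\le\Lambda.$$

Multiplication by $\beta$ gives the second claim. $\square$

**Lemma 3.5.** *Correct$(\tau)$ uses $2K+1$ solves and returns a point $(\hat x,\hat u,\hat v)\in F^0$ with*

$$\hat x\hat v\ge(1-6\eta)\tau,\qquad\hat x^T\hat v\le e^T\tau+7\eta G.$$

**Proof.** Steps (b) and (d) and the final system take one solve each. The first sum in $g$ is orthogonal to $L$ and the second lies in $L$. Hence

$$\Delta x=\frac xK\sum_{k\in\mathcal K}(\xi^k-e-r^k-\pi^k),\qquad\Delta v=\frac sK\sum_{k=1}^K\delta^k.$$

Put $\bar x=\frac1K\sum_{k\in\mathcal K}x\xi^k>0$ and $\bar v=\frac1K\sum_{k=1}^K\tilde v^k>0$. Averaging (5) for the second identity, we get

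$$\frac{x+\Delta x-\bar x}x=\Big(1-\frac{|\mathcal K|}K\Big)e-\frac1K\sum_{k\in\mathcal K}(r^k+\pi^k),$$

$$\frac{v+\Delta v-\bar v}v=-\frac\eta\Lambda\sum_{k=1}^K\frac{\xi^k-\xi^{k-1}}{M^k}-\frac\theta K\sum_{k=1}^K\xi^k.$$

By Lemmas 3.1 and 3.4 and by (7), the components of the first vector lie in $[-2\eta,3\eta]$. By Lemma 3.2 and (7), those of the second lie in $[-2\eta,\eta]$.

It follows that $\hat x=\alpha(x+\Delta x+2\eta x)\ge\alpha\bar x$, and likewise $\hat v\ge\alpha\bar v$. So the returned point is strictly feasible. By the Cauchy–Schwarz inequality,

$$\hat x\hat v\ge\alpha^2\Big(\frac{|\mathcal K|}K\Big)^2\tau\ge\Big(\frac{1-\eta}{1+2\eta}\Big)^2\tau\ge(1-6\eta)\tau.$$

The upper bounds on the two vectors, together with (6), give

$$x^Tv+v^T\Delta x+x^T\Delta v\le v^T\bar x+x^T\bar v-x^Tv+4\eta G\le e^T\tau+5\eta G.$$

Since $\Delta x^T\Delta v=0$ and $1-\alpha\le2\eta$, we conclude that

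$$\hat x^T\hat v\le(1-\alpha)x^Tv+\alpha(e^T\tau+5\eta G)\le e^T\tau+7\eta G.\qquad\square$$

We now show that one iteration reduces the gap and restores the scaling condition.

**Lemma 3.6.** *If its estimates are valid, Iterate$(G)$ maps $\mathcal A(G,1)$ into $\mathcal A(G/q,q^2)$.*

**Proof.** We have $\tau^j>0$ and $e^T\tau^j\le G/q-8\eta G$. Lemma 3.5 gives $(\hat x^j)^T\hat v^j\le G/q-\eta G$. As the gap is affine, $x'^Tv'\le G/q$. Next,

$$x'v'\ge\Big(\frac{1-\eta}N\sum_j\sqrt{\hat x^j\hat v^j}\Big)^2\ge(1-\eta)^2(1-6\eta)(1-9q\eta)\frac G{qn}e\ge(1-13q\eta)\frac G{qn}e=\frac{qG}Re.$$

Since $v'\ge\eta v\ge\eta s$, we also have $0<s'\le v'$. It remains to prove that

$$q\nu\,\rho_i(x'/s')\le(s_i')^2\qquad\text{for all }i. \tag{8}$$

From $s'\le qs/\eta$ and (2),

$$\rho(x'/s')\le(q/\eta)\,\rho(x'/s). \tag{9}$$

Suppose first that $v_i'\ge qs_i/\eta$. Since $x'\ge\eta x$, we have $\rho_i(x'/s)\le s_i^2/(\eta\nu)$, and (8) follows from (9).

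Now let $v_i'<qs_i/\eta$, and assume that (8) fails for $i$. Then (9) gives $\rho_i(x'/s)>\eta^3s_i^2/(q^2\nu)$. Since $X^j\le X^N=x'$, (2) implies

$$\sigma_i(X^j/s)>\frac{\eta^3B}{q^2G}\,X_i^js_i\qquad(0\le j\le N). \tag{10}$$

By Lemma 3.5 and the definitions of $\tau^j$ and $v'$,

$$\hat x_i^j\hat v_i^j\ge\frac{\eta G}{48m}\,\sigma_i(X^{j-1}/s)>\frac{\eta^4B}{48q^2m}X_i^{j-1}s_i,\qquad\hat v_i^j\le2Nv_i'<\frac{2Nqs_i}\eta.$$

The choice of $B$ now yields $\hat x_i^j>2NX_i^{j-1}$. Hence $X_i^j\ge2X_i^{j-1}$ for every $j$.

Moreover, $s_i>\eta v_i'/q\ge\eta^2v_i/q$, so $X_i^0s_i>\eta^3G/(qR)$. Taking $j=N$ in (10) gives

$$\sigma_i(X^N/s)>2^N\frac{\eta^6B}{q^3R}=192N^2\,2^N\frac{\eta m}R>1.$$

This is impossible for a leverage score, so (8) holds. $\square$

**Lemma 3.7.** *If all estimates are valid, Step 2 of Algorithm 1 ends with $h=0$ and with a point of $\mathcal A(qG_0,1)$ for the cost $c$.*

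**Proof.** Step 1 preserves the relation $\sigma((x^0)^2/z)\le z\le e$, which holds for $z=e$. Indeed, the new vector $z'$ satisfies $0<z'\le z$, so (2) gives

$$\sigma((x^0)^2/z')\le\frac z{z'}\,\sigma((x^0)^2/z)\le\frac{z\min\{z,\tilde\sigma\}}{z'}=z'.$$

Also $e^Tz'\le(24m\,e^Tz)^{1/2}$. Since $n/m\le q^{T_0}$, Step 1 ends with

$$e^Tz\le24m\,(n/m)^{2^{-T_0}}\le24qm.$$

At the start of Step 2, the relation $\sigma(x^0/s)\le z$ reads $(qG_0/B)\rho(x^0/s)\le s^2$. Using $B\ge24q^2m$ and $x^0v^0\ge\gamma G_0e/n$, we also get

$$(x^0)^Th\le G_0,\qquad0\le h\le\frac{qn}{\gamma B}v^0\le q^{T_0-1}v^0.$$

Hence the initial point of Step 2 lies in $\mathcal A(qG_0,1)$ for the cost $c+h$.

We show that each repetition preserves this property. The vector $h$ stays nonnegative and never increases. By Lemma 3.6, Iterate produces a point of $\mathcal A(G_0,q^2)$. Apply (1) to this point and to $(x^0,u^0,v^0+h)$, whose gap is at most $2G_0$. This gives $x^Tv^0\le3G_0$.

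Substitution shows that the updated $(u,v)$ satisfies $A^Tu+v=c+h$ with the updated $h$. The new gap is at most $(3q-2)G_0/q\le qG_0$. The new $v$ is at least $1/q$ times the old one, while $s$ and $\rho(x/s)$ are both divided by $q$. So (3) holds with $G=qG_0$ and $\chi=1$.

After $T_0-1$ repetitions we have $h\le v^0$, and the last repetition gives $h=0$. $\square$

The estimates inside Iterate refer to matrices that have not been factorized. The next lemma shows that the available factorization suffices.

**Lemma 3.8.** *Let $J\ge1$ be an integer. Conditionally on any history in which the earlier estimates were valid, each estimate in Algorithm 1 can be computed with $O(J\sqrt{B/\eta})$ solves so that it is valid with probability at least $1-2n\exp(-J/24)$.*

**Proof.** To estimate $\sigma(d)$, put $D=\mathrm{diag}(d)$ and $\Pi=D^{1/2}A^TH(d)^{-1}AD^{1/2}$. The $i$-th row of $\Pi$ has squared Euclidean norm $\sigma_i(d)$. Draw $g^1,\dots,g^J$ independently and uniformly from $\{-1,1\}^n$.

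Achlioptas [2] proved that, for a fixed vector $y$, the mean of the numbers $(y^Tg^l)^2$ lies in $[\frac12\|y\|_2^2,\frac32\|y\|_2^2]$ with probability at least $1-2\exp(-J/24)$. Suppose that this holds for all rows of $\Pi$. Given vectors $y^l$ with $\|y^l-\Pi g^l\|_2\le n^{-1/2}$, set

$$\tilde\sigma_i=\frac4J\sum_{l=1}^J(y_i^l)^2+\frac4n.$$

Then $\sigma_i(d)\le\tilde\sigma_i\le12\sigma_i(d)+12/n$, so the estimate is valid.

In Step 1, each $\Pi g^l$ takes one solve. In Iterate we have $d=X/s$ with $X=X^{j-1}\ge\eta x$, and (1) gives $X^Tv\le2G$. Apply the conjugate gradient method to $H(d)y=AD^{1/2}g^l$, starting from zero, with the preconditioner $\eta H(x/s)$. Each step costs one solve. The error in the energy norm equals $\|D^{1/2}A^Ty-\Pi g^l\|_2$ and is initially at most $\sqrt n$.

The eigenvalues of the preconditioned matrix are at least $1$, and their sum is

$$\frac1\eta\sum_i\frac{X_i}{s_i}\rho_i(x/s)\le\frac{X^Ts}{\eta\nu}\le\kappa:=\frac{2B}\eta.$$

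So at most $\sqrt\kappa$ of them exceed $\sqrt\kappa$. After $t$ steps, the relative error is at most the maximum of $|\varphi|$ on the spectrum, for any polynomial $\varphi$ of degree at most $t$ with $\varphi(0)=1$.

As in [5], multiply a normalized Chebyshev polynomial for $[1,\sqrt\kappa]$ by the factors $1-\lambda/\lambda'$ for the eigenvalues $\lambda'>\sqrt\kappa$. These factors have modulus at most $1$ on that interval. The error therefore falls to $n^{-1/2}$ within $\sqrt\kappa+O(\kappa^{1/4}\log n)$ steps. It also vanishes after at most $m$ steps.

Recall that $\kappa\ge m\ell^2$. If $\ell\ge\sqrt m$, then $m\le\sqrt\kappa$. Otherwise $\log n\le\ell+\log m=O(m^{1/4}\ell^{1/2})=O(\kappa^{1/4})$. In both cases $O(\sqrt\kappa)$ steps suffice. $\square$

**Lemma 3.9.** *Step (a) of Correct is well defined. It needs no solve and takes $mn\,(q\log n)^{O(1)}$ operations.*

**Proof.** Equation (5) expresses $-\delta_i$ as a continuous function of $\xi_i\in(0,\infty)$. This function increases from $-\infty$ to $\infty$ with slope at least $\theta v_i/s_i\ge\theta$. So $\xi_i$ is a well-defined, decreasing, $1/\theta$-Lipschitz function of $\delta_i$. It is found by solving at most two quadratic equations.

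Consequently, $\Phi(\delta)=\theta\delta-P_k(\xi(\delta)-e)$ is the gradient of a $\theta$-strongly convex function $\phi$ on $L_k$, and $\Phi$ is $2/\theta$-Lipschitz. Step (a) asks for a point with $\|\Phi\|_\omega\le\theta$. We keep an orthonormal basis of $L_k$, so an evaluation of $\Phi$ takes $O(nK)$ operations.

At $\delta=0$, equation (5) gives $\theta\xi_i\le R+\beta$ whenever $\xi_i\ge1$. Hence the minimizer of $\phi$ lies in the ball about zero of radius $\|\Phi(0)\|_\omega/\theta\le(qn)^{O(1)}$. On this ball, $\max\phi-\min\phi\le(qn)^{O(1)}$.

We use the following guarantee for Vaidya's cutting plane method [23]. For a convex function on a ball of dimension $t$ and for $\zeta\in(0,\frac12)$, it makes $O(t\log(t/\zeta))$ gradient evaluations and $O(t^4\log(t/\zeta))$ further operations. One of the evaluated points satisfies $\phi-\min\phi\le\zeta(\max\phi-\min\phi)$.

Since $\|\Phi\|_\omega^2\le(4/\theta)(\phi-\min\phi)$, some $\zeta=(qn)^{-O(1)}$ suffices, and we take the evaluated point with the smallest gradient. As $t\le2K$ and $K^2=m(q\log n)^{O(1)}$, the cost is

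$$O\big((nK^2+K^4)\log(qn)\big)=mn\,(q\log n)^{O(1)}.\qquad\square$$

**Theorem 3.10.** *Fix $\gamma\in(0,1)$. Let $A$ have full row rank, let $(x^0,u^0,v^0)\in\mathcal N_\infty^-(\gamma)$, and let $q\ge2$ and $\varepsilon,p\in(0,\frac12]$. In exact arithmetic, the following holds with probability at least $1-p$. Algorithm 1 returns an $\varepsilon$-optimal solution after*

$$T=2T_0+T_1=O\left(1+\frac{\log(n/(m\varepsilon))}{\log q}\right)$$

*iterations, counting the repetitions in Steps 1 and 2. Each iteration uses one factorization and*

$$O\left(q^6\sqrt m\,\log^2\frac{2n}m\,\log\frac{nT}p\right)$$

*solves, with $mn\,(q\log n)^{O(1)}$ further operations per solve. Every iterate produced in Step 3 lies in $\mathcal N_\infty^-(\gamma)$.*

**Proof.** The algorithm computes at most $NT$ estimates. Take $J=\lceil24\log(2nNT/p)\rceil$ in Lemma 3.8. A union bound over the first invalid estimate shows that all estimates are valid with probability at least $1-p$.

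In that event, Lemmas 3.7 and 3.6 place the $k$-th iterate of Step 3 in $\mathcal A(q^{1-k}G_0,q^2)$. It therefore lies in $\mathcal N_\infty^-(\gamma)$, and for $k=T_1$ its gap is at most $\varepsilon G_0$.

By Lemmas 3.5 and 3.8, the number of solves in one iteration is at most

$$N(2K+1)+O\big(NJ\sqrt{B/\eta}\big)=O\big(q^{11/2}\sqrt m\,N^2\log(qnT/p)\big).$$

The stated bound follows from $N=O(\ell\log q)$ and $\log^3q=O(\sqrt q)$. The remaining arithmetic is dominated by step (a), which Lemma 3.9 bounds. $\square$

**Corollary 3.11.** *Under the assumptions of Theorem 3.10, each of the following suffices to find an $\varepsilon$-optimal solution with probability at least $1-p$:*

1. *$O(\log\frac n{m\varepsilon})$ factorizations, with $\tilde O(\sqrt m)$ solves each;*
2. *for fixed $a>0$, $O(1+\log\frac1\varepsilon/\log n)$ factorizations, with $\tilde O(n^a\sqrt m)$ solves each and constants depending on $a$.*

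**Proof.** Take $q=2$ and $q=\max\{2,n^{a/6}\}$, respectively. $\square$

## 4. Comparison of the bounds

Table 1 lists worst-case counts. It ignores differences in how the papers normalize $\varepsilon$ and obtain a starting point. For the earlier methods, the second column counts the steps at which the matrix changes. Low-rank updates can make such a change cheaper than a new factorization.

**Table 1.**

| Method | Factorizations | Solves in total |
|---|---|---|
| Mehrotra type [4, 21] | $O(n\log\frac1\varepsilon)$ | $O(n\log\frac1\varepsilon)$ |
| Ai–Zhang type [3, 19] | $O(\sqrt n\log\frac1\varepsilon)$ | $O(\sqrt n\log\frac1\varepsilon)$ |
| Lee–Sidford [15] | $\tilde O(\sqrt m\log\frac1\varepsilon)$ | $\tilde O(\sqrt m\log\frac1\varepsilon)$ |
| Jiang–Kyng–Zöcklein [12] | $O(\log\frac n\varepsilon)$ | $O(m\log\frac n\varepsilon)$, to form the projections |
| Corollary 3.11(1) | $O(\log\frac n{m\varepsilon})$ | $\tilde O(\sqrt m\log\frac1\varepsilon)$ |
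| Corollary 3.11(2) | $O(1+\log\frac1\varepsilon/\log n)$ | $\tilde O(n^a\sqrt m\log\frac1\varepsilon)$ |

The last four rows are randomized. When $m$ is proportional to $n$, the number of solves in Corollary 3.11(1) exceeds that of [3] by the factor $\log(nT/p)$, while the number of factorizations is smaller by a factor of order $\sqrt n$. When $m\le n^{1-a}$ for a fixed $a>0$, both counts are smaller by a power of $n$, up to logarithmic factors. The last row shows that a bounded number of factorizations suffices when $1/\varepsilon$ is bounded by a fixed power of $n$.

## 5. Concluding remarks

After a start-up phase from a point of $\mathcal N_\infty^-(\gamma)$, one factorization and $\tilde O(\sqrt m)$ solves halve the bound on the duality gap with high probability, and the new point stays in the neighborhood. This replaces the $O(n\log\frac1\varepsilon)$ iterations of [4] by $O(\log\frac n{m\varepsilon})$ iterations, with $\tilde O(\sqrt m\log\frac1\varepsilon)$ solves in total.

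The constants were chosen to keep the proofs short and are far too large for computation, so we report no numerical experiments. We leave open whether the auxiliary work can be reduced to $\tilde O(n)$ per solve, which would matter for sparse problems, and whether the logarithmic factors in the number of solves can be removed.
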